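# Sharp logarithmic limits for edge estimation in the diagonally dominant Graph Ornstein-Uhlenbeck process

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the size of the graph affects the estimation of individual edge effects in a continuously observed Graph Ornstein-Uhlenbeck (GrOU) process. The Lévy noise has isotropic covariance and Gaussian part, and the dynamics matrix has bounded, uniformly diagonally dominant rows. On $d$ nodes, the worst asymptotic variance of the unrestricted maximum likelihood estimator (MLE) is $c\log d+O(\log\log d)$. Up to normalisation, $c$ is the Schwab-Borchardt mean of the momentum and network effects for directed graphs, and their arithmetic-geometric mean for undirected graphs. Building the graph into the likelihood gains a factor of order $\log d$ on some graphs, and never more. We then consider a node whose row has at most $s\ge3$ non-zero entries among $p\to\infty$ candidates. Under exponential moments, and for horizons $T\ge(s\log p)^8$, the minimax squared error for one edge is asymptotic to $c\log\min(p,s^2\log p)/T$, with the directed constant. For an unknown graph of bounded in-degree, the optimal risk is therefore of order $(\log\log d)/T$.

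**Keywords:** Ornstein-Uhlenbeck processes, graphical modelling, maximum likelihood estimator, minimax lower bound, Lyapunov equation, debiasing.

## 1 Introduction

Multivariate Ornstein-Uhlenbeck (OU) processes are a basic model for interacting quantities observed in continuous time. The GrOU process of Courgeau and Veraart (2022) places such a process on a graph, as the network autoregression of Zhu et al. (2017) does in discrete time. Each node reacts to its own value and to an average of its neighbours. Courgeau and Veraart prove central limit theorems for the MLE and for an Adaptive Lasso on a fixed graph. They also warn that giving each edge its own parameter invites the curse of dimensionality.

This article measures that curse and shows how far their estimators can be improved. Their asymptotic variances are entries of the inverse stationary covariance $K^{-1}$. Averaging over neighbours bounds the rows of the dynamics matrix $Q$ but not its columns, since one node may influence all the others. The elementary bound $\lambda_{\max}(K^{-1})\le\lambda_{\max}(Q+Q^\top)$ is of order $\sqrt d$ already for a star. The question is specific to continuous time: the stationary covariance of a discrete-time autoregression always dominates that of its innovations.

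Sparse drift estimation for OU processes has been studied by Gaïffas and Matulewicz (2019), Ciołek et al. (2020), Dexheimer and Strauch (2024) and, for discrete observations, Dexheimer and Jeszka (2026). These works concern losses for the whole matrix, and the oracle inequalities of Ciołek et al. and of Dexheimer and Strauch keep $\lambda_{\min}(K)$ as a parameter. In control theory, $K$ is the Gramian of a fully actuated network. Enyioha et al. (2014) obtain well-conditioned Gramians under bounded degrees and single out high-degree nodes as the obstacle. For single coefficients, the closest work is the debiasing theory of Javanmard and Montanari (2014) and its time series version by Deshpande et al. (2023), which gives squared errors of order $1/T$ for well-conditioned designs. We show that this order cannot be attained uniformly over GrOU processes.

All our results assume isotropic noise and that the Geršgorin discs of $Q$ lie in a fixed disc of centre $m$ and radius $r<m$. For the two-parameter GrOU process, $m$ is the momentum effect and $r$ is the absolute network effect.

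First, we prove that the worst value of $\lambda_{\max}(K^{-1})$, and of a diagonal entry of $K^{-1}$, is $\mathfrak c\log d+O(\log\log d)$. For directed and undirected graphs, respectively, the constant is

$$
\mathfrak c_{\rm dir}=\frac{\sqrt{m^2-r^2}}{\operatorname{arccosh}(m/r)},\qquad \mathfrak c_{\rm und}=\frac2\pi\operatorname{AGM}(m,r).\tag{1}
$$

The first is the Schwab-Borchardt mean of $m$ and $r$, and AGM denotes the arithmetic-geometric mean.

Second, we compare two uses of a known graph. Courgeau and Veraart maximise the likelihood over all entries and apply the graph afterwards. Imposing the graph before maximising gives a bounded average variance per entry. The gain is of order $\log d$ on an explicit tree, and no entry gains more on any graph.

Finally, under exponential moments and for horizons polynomial in the sparsity and in the logarithm of the number of candidate neighbours, we find the minimax risk for one edge with its exact constant. The result covers known and unknown graphs and involves no condition on $K$. The lower bound applies to every estimator, including any refinement of the Adaptive Lasso.

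Sections 2 and 3 present the model and the MLEs. Section 4 treats their asymptotic variances and Section 5 the minimax risk. The longer proofs are in Appendix A.

## 2 The GrOU process on large graphs

### 2.1 Notations

For vectors, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the usual norms and $(e_k)$ is the standard basis. For a matrix $M$, $\|M\|_\infty$ is the largest absolute row sum and $\|M\|_{\rm op}$ is the spectral norm. For a set $S$ of nodes, $u_S$ is a subvector, $M_S$ is a principal submatrix and $M_S^{-1}:=(M_S)^{-1}$.

We fix $m>r>0$ and put
$$\alpha=m-r,\qquad \beta=m+r,\qquad a=\sqrt{m^2-r^2}.$$
Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $m$, $r$ and the noise parameters $\tau,\lambda_0$ below.

### 2.2 The Lévy-driven model

We observe on $[0,T]$ the stationary solution in $\mathbb R^d$ of
$$d\mathbb Y_t=-Q\mathbb Y_t\,dt+d\mathbb L_t .$$

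**Assumption 1.** The two-sided Lévy process is $\mathbb L=\mathbb W+\mathbb J$. Here $\mathbb W$ is a standard Brownian motion and $\mathbb J$ is an independent centred pure-jump Lévy process, possibly zero, with known Lévy measure. Moreover $\operatorname{Cov}(\mathbb L_1)=\tau I$ for a fixed $\tau\ge1$.

**Assumption 2.** $Q$ belongs to $\mathcal Q_d:=\{Q\in\mathbb R^{d\times d}:\|Q-mI\|_\infty\le r\}$.

Equivalently, $Q_{ii}-\sum_{j\ne i}|Q_{ij}|\ge\alpha$ and $Q_{ii}+\sum_{j\ne i}|Q_{ij}|\le\beta$ for every $i$. This is a uniform version of the diagonal dominance in Courgeau and Veraart (2022, Section 2.4).

Let $A$ be an adjacency matrix with zero diagonal. We say that $i$ *listens to* $j$ if $A_{ij}=1$. Put $n_i=1\vee\sum_jA_{ij}$, $D=\operatorname{diag}(n_i)$ and $\bar A=D^{-1}A$. The $\theta$-GrOU process has
$$Q=\theta_2I+\theta_1\bar A,$$
which lies in $\mathcal Q_d$ for every graph when $\theta_2=m$ and $|\theta_1|=r$. In the $\psi$-GrOU process, row $i$ of $Q$ has free entries on $S_i:=\{i\}\cup\{j:A_{ij}=1\}$. We use these entries themselves as the parameters.

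### 2.3 Stationary solution

The stationary solution is $\mathbb Y_t=\int_{-\infty}^te^{-(t-u)Q}d\mathbb L_u$. It is ergodic (Masuda, 2004) and centred, with covariance $\tau K$, where
$$K=\int_0^\infty e^{-tQ}e^{-tQ^\top}dt .$$
Assumption 2 gives

$$\|e^{-tQ}\|_\infty\le e^{-\alpha t},\qquad\text{and hence}\qquad K_{jj}\le\frac1{2\alpha}.\tag{2}$$

## 3 Likelihood and estimators

### 3.1 Row-wise MLEs

The jumps of $\mathbb Y$ are those of $\mathbb J$, so $\mathbb Y^c:=\mathbb Y-\mathbb Y_0-\mathbb J$ is observed. Given $\mathbb Y_0$, the log-likelihood is
$$-\int_0^T(Q\mathbb Y_t)^\top d\mathbb Y^c_t-\frac12\int_0^T\|Q\mathbb Y_t\|_2^2\,dt,$$
which is a sum over the rows of $Q$. Suppose that row $i$ is supported in $S$, and let $\psi\in\mathbb R^S$ be its restriction. Maximising over rows supported in $S$ gives
$$\widehat\psi^{\,S}_T=-\Big(\int_0^T\mathbb Y_{t,S}\mathbb Y_{t,S}^\top\,dt\Big)^{-1}\int_0^T\mathbb Y_{t,S}\,dY^{c,(i)}_t .$$

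**Proposition 3.1.1.** *Under Assumptions 1 and 2, $\sqrt T(\widehat\psi^{\,S}_T-\psi)$ converges in law to $\mathcal N(0,\tau^{-1}K_S^{-1})$ as $T\to\infty$.*

*Proof.* The error is $-(\int_0^T\mathbb Y_{t,S}\mathbb Y_{t,S}^\top dt)^{-1}\int_0^T\mathbb Y_{t,S}\,dW^{(i)}_t$. Apply the ergodic theorem and the central limit theorem for continuous martingales. ∎

### 3.2 Two uses of the graph

The *masked MLE* takes $S=\{1,\dots,d\}$ and then discards the entries outside the graph. This is the procedure of Courgeau and Veraart (2022, Sections 3.4 and 4.2), and for it Proposition 3.1.1 is their central limit theorem. The *constrained MLE* takes $S=S_i$ in row $i$. For $j\in S_i$, their asymptotic variances for $Q_{ij}$ are
$$v^{\rm mask}_{ij}=\tau^{-1}(K^{-1})_{jj},\qquad v^{\rm con}_{ij}=\tau^{-1}(K_{S_i}^{-1})_{jj}.$$

## 4 Worst-case asymptotic theory for the MLEs

### 4.1 An extremal problem

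Let $\mathcal H^2$ be the space of Laplace transforms $f(z)=\int_0^\infty e^{-zt}\phi(t)\,dt$ of real functions $\phi\in L^2(0,\infty)$. Its norm is given by
$$\|f\|^2=\int_0^\infty\phi^2\,dt=\frac1{2\pi}\int_{\mathbb R}|f(\mathrm i\omega)|^2d\omega .$$
Since $f(Q)=\int_0^\infty\phi(t)e^{-tQ}dt$, the Cauchy-Schwarz inequality gives

$$|f(z)|\le\frac{\|f\|}{\sqrt{2\operatorname{Re}z}},\qquad |u^\top f(Q)v|\le\|f\|\,\|v\|_2\,(u^\top Ku)^{1/2}.\tag{3}$$

Thus $K$ is bounded below whenever some $f$ of moderate norm makes $f(Q)$ close to $I$. The relevant spectral sets are
$$\mathcal D_{\rm dir}=\{z\in\mathbb C:|z-m|\le r\},\qquad\mathcal D_{\rm und}=[\alpha,\beta].$$

**Lemma 4.1.1.** *Let $(\mathcal D,\mathfrak c)$ be $(\mathcal D_{\rm dir},\mathfrak c_{\rm dir})$ or $(\mathcal D_{\rm und},\mathfrak c_{\rm und})$. For $0<\varepsilon\le1$,*
$$\inf\Big\{\|f\|^2:f\in\mathcal H^2,\ \sup_{\mathcal D}|1-f|\le\varepsilon\Big\}=2\mathfrak c\log(1/\varepsilon)+O(1).$$

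*Proof.* See Appendix A.1. ∎

The proof uses the classical conformal maps of Zolotarev's rational approximation problem. That problem is known to give *upper* bounds on the eigenvalues of Lyapunov solutions with low-rank right-hand side (Beckermann and Townsend, 2017). Here the right-hand side is $I$ and we need lower bounds.

**Proposition 4.1.2.** *For $0<\varepsilon\le1/2$ put $V(\varepsilon)=2\mathfrak c_{\rm dir}\log(1/\varepsilon)+C\log\log(8/\varepsilon)$, with $C$ large enough. For every $d$, every $Q\in\mathcal Q_d$ and all $u,v\in\mathbb R^d$,*

$$|u^\top v|\le V(\varepsilon)^{1/2}\,\|v\|_2\,(u^\top Ku)^{1/2}+\varepsilon\|u\|_1\|v\|_\infty.\tag{4}$$

*Proof.* See Appendix A.2. ∎

This inequality does not involve the dimension, and it takes the place of the usual eigenvalue assumptions.

### 4.2 Bounds for every graph

**Theorem 4.2.1.** *Let $Q\in\mathcal Q_d$ and let $S$ be any set of $p$ nodes.*

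1. *$\lambda_{\max}(K_S^{-1})\le\mathfrak c_{\rm dir}\log p+C\log\log(8p)$.*
2. *The $k$-th largest eigenvalue of $K_S^{-1}$ is at most $C\log(ep/k)$.*
3. *$\operatorname{tr}(K_S^{-1})\le Cp$, and every diagonal entry of $K_S^{-1}$ is at least $2\alpha$.*

*Proof.* See Appendix A.3. ∎

### 4.3 Extremal graphs

For large $d$, let $L=\lceil\log^2d\rceil$ and $N=\lfloor(d-2)/(2L)\rfloor$. A *spider* consists of a hub, labelled $0$, to which $N$ paths of $L$ nodes each are attached by one end. This leaves at least $d/2$ spare nodes.

- In the *directed spider*, each path node listens only to its neighbour on the side of the hub. The spare nodes listen only to the hub, and the hub listens to no node.
- In the *undirected spider*, the edges along the paths and to the hub go both ways. The spare nodes are isolated.

Averaging over the paths suppresses their own noise and reveals many filtered versions of the hub's past. These predict the hub's present value accurately, which makes its effect hard to separate from theirs.

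**Theorem 4.3.1.** *Let $Q=\theta_2I+\theta_1\bar A$ with $\theta_2=m$ and $|\theta_1|=r$. As $d\to\infty$, both*
$$\max_A\lambda_{\max}(K^{-1})\qquad\text{and}\qquad\max_A\max_j(K^{-1})_{jj}$$
*equal*

1. *$\mathfrak c_{\rm dir}\log d+O(\log\log d)$ when $A$ ranges over directed graphs on $d$ nodes;*
2. *$\mathfrak c_{\rm und}\log d+O(\log\log d)$ when $A$ ranges over undirected graphs on $d$ nodes.*

*In each case, $(K^{-1})_{00}$ has the same expansion on the corresponding spider.*

*Proof.* See Appendix A.4. ∎

**Corollary 4.3.2.** *Under Assumptions 1 and 2, on every graph with $d\ge2$ nodes,*
$$1\le\frac{v^{\rm mask}_{ij}}{v^{\rm con}_{ij}}\le C\log d\quad(j\in S_i),\qquad \sum_i\sum_{j\in S_i}v^{\rm con}_{ij}\le C\sum_i|S_i| .$$
*For the $\theta$-GrOU process of Theorem 4.3.1 on either spider, the ratio is at least $c\log d$ for some edge. On the directed spider, the ratio of the total variances over all entries is also at least $c\log d$.*

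*Proof.* The Schur complement formula gives $(K^{-1})_{jj}\ge(K_S^{-1})_{jj}$, and the other general bounds follow from Theorem 4.2.1. If $i$ listens to the hub of a spider, then $|S_i|\le3$. Hence $v^{\rm con}_{i0}\le C$, while $v^{\rm mask}_{i0}\ge c\log d$. The directed spider has at least $d/2$ such nodes and satisfies $\sum_i|S_i|\le2d$. ∎

**Remark 4.3.3.** The logarithmic upper bound for the masked MLE extends beyond isotropic noise. For any square-integrable noise with Gaussian covariance $\Sigma\succ0$, we have $\mathrm E(\mathbb Y_0\mathbb Y_0^\top)\succeq\lambda_{\min}(\Sigma)K$. The limiting covariance $\mathrm E(\mathbb Y_0\mathbb Y_0^\top)^{-1}\otimes\Sigma$ of Courgeau and Veraart therefore has norm at most $\lambda_{\max}(K^{-1})$ times the condition number of $\Sigma$.

## 5 Minimax theory for known and unknown graphs

### 5.1 Definition

Fix nodes $i\ne j$, a set $S\ni i,j$ of $p$ candidate nodes, and an integer $s$ with $3\le s\le p\le d$. Let $\mathcal Q(S,s)$ be the set of $Q\in\mathcal Q_d$ that have at most $s$ non-zero entries in each row and whose row $i$ is supported in $S$. Thus $p=s$ describes a known neighbourhood and $p=d$ an unknown graph. Define
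$$\mathcal R=\inf_{\widehat Q_{ij}}\ \sup_{Q\in\mathcal Q(S,s)}\mathrm E_Q\big(\widehat Q_{ij}-Q_{ij}\big)^2,$$
where the infimum is over all estimators based on the full path $(\mathbb Y_t)_{0\le t\le T}$.

**Assumption 3.** For a fixed $\lambda_0>0$ and every node $k$, $\mathrm E\exp(\lambda_0|L_1^{(k)}|)\le2$.

### 5.2 A debiased estimator

Put
$$h=\min(p,s^2\log p),\quad \ell=\log h,\quad \varepsilon=\frac1{\ell s\sqrt{\log p}},\quad \Lambda=\frac{\ell^2}\varepsilon,\quad T_1=\frac T\ell,\quad T_2=T-T_1 .$$
Let $\widehat K_1$ and $\widehat K_2$ be the time averages of $\mathbb Y_{t,S}\mathbb Y_{t,S}^\top$ over $[0,T_1]$ and $[T_1,T]$, and let
$$b=-T_2^{-1}\int_{T_1}^T\mathbb Y_{t,S}\,dY_t^{c,(i)}.$$
For $k\in S$, let $\widehat x_k\in\mathbb R^S$ solve

$$\text{minimise } x^\top\widehat K_1x\quad\text{subject to}\quad\|\widehat K_1x-e_k\|_\infty\le3\varepsilon,\quad\|x\|_1\le\Lambda,\tag{5}$$

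with $\widehat x_k=0$ if the constraints are infeasible. Let $M$ be the matrix with rows $\widehat x_k^\top$. Let $H_s$ keep $s$ coordinates of largest modulus and set the others to zero. Starting from $z_0=0$, iterate
$$z_{n+1}=Mb+(I-M\widehat K_2)H_s(z_n).$$
The estimator $\widetilde Q_{ij}$ is coordinate $j$ of the result after $\lceil\log_2T\rceil+1$ steps, truncated to $[-\beta,\beta]$.

Programme (5) is that of Javanmard and Montanari (2014), with the $\ell^1$ constraint and the use of past data taken from Deshpande et al. (2023). The iteration is a preconditioned form of iterative hard thresholding (Blumensath and Davies, 2009). The new ingredient is (4), which makes (5) feasible throughout $\mathcal Q_d$ and bounds its value sharply.

### 5.3 The exact risk

**Theorem 5.3.1.** *Suppose that Assumptions 1 and 3 hold. Along any sequence of problems with $3\le s\le p\le d$, $p\to\infty$ and $T\ge(s\log p)^8$,*
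$$\mathcal R=(1+o(1))\,\frac{\mathfrak c_{\rm dir}}{\tau T}\,\log\min(p,\ s^2\log p).$$
*The estimator $\widetilde Q_{ij}$ attains this risk. The lower bound remains valid if every row of $Q$ other than row $i$ is revealed.*

*Proof.* See Appendices A.6 and A.7. ∎

The theorem contains the following cases.

| Information on the graph | Regime | $\tau T\mathcal R/\mathfrak c_{\rm dir}$ is asymptotic to |
|---|---|---|
| known neighbourhood | $p=s\to\infty$ | $\log s$ |
| unknown, bounded in-degree | $p=d$, $s\ge3$ fixed | $\log\log d$ |
| unknown, sparse | $p=d$, $s\le\sqrt d$, $\log\log d=o(\log s)$ | $2\log s$ |
| unknown, dense | $p=d$, $s\ge\sqrt d$ | $\log d$ |

In the third case, not knowing the graph asymptotically doubles the minimax risk.

**Remark 5.3.2.** Oracle properties of the Adaptive Lasso are proved at a fixed parameter, and such properties are known not to be uniform (Leeb and Pötscher, 2008). Theorem 5.3.1 gives the exact loss that no estimator can avoid. For fixed $s$, the constrained MLE has bounded asymptotic variance by Theorem 4.2.1. Without the graph, the worst scaled risk of every estimator grows at least like $\log\log d$, however long the horizon.

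## 6 Conclusion

Under isotropic noise and uniform diagonal dominance, the dimension affects the variance of a GrOU edge estimator only logarithmically. One extremal problem determines the constants, both for the MLE and for the minimax risk.

Three questions remain open here. We have not optimised the exponent $8$ in the horizon. The minimax theorem allows directed graphs with signed weights, and we have not proved an undirected counterpart. We have also not treated discrete observations.

## A Proofs

### A.1 Proof of Lemma 4.1.1

**Step 1: a conformal map.** We construct $q\in(0,1)$, $\kappa>0$ and a zero-free holomorphic function $\Phi$ on the complement of $\mathcal D\cup(-\mathcal D)$ in the Riemann sphere such that

$$\Phi(\bar z)=\overline{\Phi(z)},\qquad\Phi(-z)=\frac1{\Phi(z)},\qquad\Phi(z)=1-\frac\kappa z+O(|z|^{-2}),$$
$$|\Phi(z)|\to q\ \text{ as } z\to\mathcal D,\qquad \frac{\kappa}{\log(1/q)}=2\mathfrak c .$$

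The first two properties imply $|\Phi|=1$ on the imaginary axis.

For the disc, take $\Phi(z)=(z-a)/(z+a)$, $\kappa=2a$ and $q=r/(m+a)=(m-a)/r$. Then $\log(1/q)=\operatorname{arccosh}(m/r)$ and

$$\Phi(m+r\zeta)=q\,\varphi(\zeta),\qquad\varphi(\zeta)=\frac{\zeta+q}{1+q\zeta}.\tag{6}$$

Since $\varphi$ is an automorphism of the unit disc, all the properties hold.

For the interval, let $w(z)=\sqrt{(z^2-\alpha^2)(z^2-\beta^2)}$ be the branch on the slit plane with $w(z)\sim z^2$ at infinity. Set
$$\Phi(z)=\exp\Big(-\kappa\int_z^\infty\frac{d\zeta}{w(\zeta)}\Big),\qquad\kappa=\pi\Big/\int_\alpha^\beta\frac{dx}{|w(x)|}.$$
The periods of the exponent around the slits are $\pm2\pi\mathrm i$, so $\Phi$ is single-valued. The symmetries follow because $w$ is even and $w(\bar z)=\overline{w(z)}$. The boundary values of $w$ on $[\alpha,\beta]$ are imaginary, so $|\Phi|$ is constant there and equals $q:=\Phi(\beta)$. Substituting $x=\beta/\sin t$ and using Gauss's formula for the AGM,
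$$\frac{\log(1/q)}\kappa=\int_\beta^\infty\frac{dx}{w(x)}=\int_0^{\pi/2}\frac{dt}{\sqrt{\beta^2-\alpha^2\sin^2t}}=\frac{\pi}{2\operatorname{AGM}(m+r,2\sqrt{mr})}=\frac\pi{4\operatorname{AGM}(m,r)} .$$

**Step 2: contour integrals.** Write $\oint G$ for $(2\pi\mathrm i)^{-1}\int G\,dz$ along a contour in the right half-plane that circles $\mathcal D$ once anticlockwise. Shrinking the contour gives $|\oint G|\le r\limsup_{z\to\mathcal D}|G(z)|$. If $G$ is holomorphic near $\{\operatorname{Re}z\ge0\}\setminus\mathcal D$ and decays like $|z|^{-2}$, then

$$\frac1{2\pi}\int_{\mathbb R}G(\mathrm i\omega)\,d\omega=-\oint G.\tag{7}$$

The coefficient of $1/z$ in $\Phi^{-n}$ at infinity is $n\kappa$, and $|\Phi^{-n}|\to q^n$ at $-\mathcal D$. Hence $\oint\Phi^{-n}=n\kappa+O(1)$. Also $\oint\Phi^n=O(1)$. Applying (7) to $G=2-\Phi^n-\Phi^{-n}$ yields

$$\frac1{2\pi}\int_{\mathbb R}|1-\Phi(\mathrm i\omega)^n|^2d\omega=n\kappa+O(1).\tag{8}$$

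For the disc, both error terms vanish by Cauchy's theorem, so the integral equals $2an$.

**Step 3: upper bound.** For the disc, take $f_n=1-\Phi^n$. For the interval, take
$$f_n=1-\frac{\Phi^n+q^{2n}\Phi^{-n}}{1+q^{2n}} .$$
The two boundary values of $\Phi$ on $[\alpha,\beta]$ have the form $qe^{\pm\mathrm i\vartheta}$. The numerator therefore tends to $2q^n\cos n\vartheta$ from both sides, and it extends holomorphically across the interval by Morera's theorem.

In both cases, $f_n$ is holomorphic near the closed right half-plane, real on the positive axis, and decays like $1/|z|$. By the Paley-Wiener theorem, $f_n\in\mathcal H^2$. Moreover, $|1-f_n|\le2q^n$ on $\mathcal D$ and $|f_n|\le|1-\Phi^n|$ on the imaginary axis. Take the least $n$ with $2q^n\le\varepsilon$ and use (8).

**Step 4: lower bound.** For every $f\in\mathcal H^2$,
$$\frac1{2\pi}\int_{\mathbb R}f(\mathrm i\omega)\big(1-\Phi(\mathrm i\omega)^{-n}\big)d\omega=\oint f\Phi^{-n}.$$
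For rational $f$ this is (7). The general case follows because rational functions are dense in $\mathcal H^2$ and both sides are continuous in $f$.

Suppose $|1-f|\le\varepsilon$ on $\mathcal D$ and take $n=\lfloor\log(1/\varepsilon)/\log(1/q)\rfloor$. Then $|\oint(1-f)\Phi^{-n}|\le r\varepsilon q^{-n}\le r$, so the right-hand side is $n\kappa+O(1)$. The Cauchy-Schwarz inequality and (8) give $\|f\|^2\ge n\kappa-O(1)$. ∎

### A.2 Proof of Proposition 4.1.2

Use the map $\Phi$ of the disc, and expand $\varphi^n=\sum_{l\ge0}b_l\zeta^l$ in (6). By the Cauchy-Schwarz inequality and Parseval's identity,
$$\sum_l|b_l|\le1+\Big(\sum_{l\ge1}l^{-2}\Big)^{1/2}\sup_{|\zeta|=1}|(\varphi^n)'(\zeta)|\le Cn .$$
Since $\|(Q-mI)/r\|_\infty\le1$, it follows that $\|\Phi^n(Q)\|_\infty\le Cnq^n$.

Write $u^\top v=u^\top f_n(Q)v+u^\top\Phi^n(Q)v$, where $f_n=1-\Phi^n$ has $\|f_n\|^2=2an$. By (3),
$$|u^\top v|\le\sqrt{2an}\,\|v\|_2(u^\top Ku)^{1/2}+Cnq^n\|u\|_1\|v\|_\infty .$$
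The least $n\ge1$ with $Cnq^n\le\varepsilon$ satisfies $2an\le V(\varepsilon)$. ∎

### A.3 Proof of Theorem 4.2.1

A vector $u$ supported in $S$ satisfies $\|u\|_1\|u\|_\infty\le\sqrt p\,\|u\|_2^2$. Apply (4) with $v=u$ and $\varepsilon=1/(\sqrt p\log 8p)$. This gives
$$\lambda_{\max}(K_S^{-1})\le V(\varepsilon)\,(1-1/\log8p)^{-2},$$
which proves part 1.

Let $\lambda$ be the $k$-th largest eigenvalue of $K_S^{-1}$. There is a $k$-dimensional subspace $U\subset\mathbb R^S$ on which $u^\top K_Su\le\|u\|_2^2/\lambda$. An extreme point $u$ of the polytope $U\cap[-1,1]^S$ has at least $k$ coordinates equal to $\pm1$. Therefore $\|u\|_2\ge\sqrt k$ and
$$\|u\|_1\|u\|_\infty\le\sqrt p\,\|u\|_2\le\sqrt{p/k}\,\|u\|_2^2 .$$
Now (4) with $v=u$ and $\varepsilon=\frac12\sqrt{k/p}$ gives $\lambda\le4V(\varepsilon)\le C\log(ep/k)$.

The trace bound follows from $\sum_{k\le p}\log(ep/k)\le2p$. Finally, $(K_S^{-1})_{jj}\ge1/K_{jj}\ge2\alpha$ by (2). ∎

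### A.4 Proof of Theorem 4.3.1

**Upper bounds.** The directed case is part 1 of Theorem 4.2.1. For an undirected graph, $D^{1/2}\bar AD^{-1/2}$ is symmetric with spectrum in $[-1,1]$, and $1\le n_i\le d$. Hence

$$\|G(\bar A)\|_{\rm op}\le\sqrt d\,\sup_{[-1,1]}|G|\tag{9}$$

for every $G$ holomorphic near $[-1,1]$. Take a near-optimal $f$ from Lemma 4.1.1 with $\varepsilon=1/(\sqrt d\log d)$. Then $\|I-f(Q)\|_{\rm op}\le1/\log d$, and (3) with $v=u$ gives
$$\lambda_{\max}(K^{-1})\le\frac{\|f\|^2}{(1-1/\log d)^2}=\mathfrak c_{\rm und}\log d+O(\log\log d).$$

**Lower bounds.** Consider either spider and put $\Xi=(K^{-1})_{00}$. We already know that $\Xi\le C\log d$. The function $v(t)=e^{-tQ^\top}K^{-1}e_0$ satisfies
$$\int_0^\infty e^{-tQ}v(t)\,dt=e_0,\qquad\int_0^\infty\|v(t)\|_2^2\,dt=\Xi .$$
Let $f$ be the Laplace transform of its hub coordinate $v_0$, so that $\|f\|^2\le\Xi$. We show that $f$ is close to $1$ on $\mathcal D$.

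Every graph automorphism that fixes the hub commutes with $Q$ and $K$, and so fixes $v(t)$. Every node other than the hub has an orbit of size at least $N$. Thus $\|v(t)-v_0(t)e_0\|_\infty\le\|v(t)\|_2/\sqrt N$. Put $G(\zeta)=1-f(m+\theta_1\zeta)$. By (2),

$$\|G(\bar A)e_0\|_\infty=\Big\|\int_0^\infty e^{-tQ}\big(v(t)-v_0(t)e_0\big)dt\Big\|_\infty\le\sqrt{\frac{\Xi}{2\alpha N}}.\tag{10}$$

Fix $\rho\in(1,m/r)$. By (3), $|G|\le C\sqrt{\log d}$ on $|\zeta|\le\rho$. Expand $G=\sum_lg_lP_l$, where $P_l(\zeta)=\zeta^l$ in the directed case and $P_l$ is the Chebyshev polynomial of degree $l$ in the undirected case. Cauchy's estimates, applied to $G(\zeta)$ or to $G((\zeta+\zeta^{-1})/2)$ on $|\zeta|=\rho$, give
$$|g_l|\le C\rho^{-l}\sqrt{\log d}.$$

Let $\mathbf 1_l$ be the indicator of the nodes at distance $l$ from the hub. In the directed case, $P_l(\bar A)e_0=\mathbf 1_l$. In the undirected case,
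$$\bar A\mathbf 1_0=\tfrac12\mathbf 1_1,\qquad\bar A\mathbf 1_1=\mathbf 1_0+\tfrac12\mathbf 1_2,\qquad\bar A\mathbf 1_l=\tfrac12(\mathbf 1_{l-1}+\mathbf 1_{l+1})\quad(2\le l\le L-2).$$
The Chebyshev recursion then gives $P_l(\bar A)e_0=\frac12\mathbf 1_l$ for $1\le l<L$.

In both cases $\|P_l(\bar A)e_0\|_\infty\le\sqrt d$ for all $l$, using (9) in the undirected case. Since $L\ge\log^2d$, the terms with $l\ge L$ contribute $O(1/d)$ to $G(\bar A)e_0$. Reading (10) at each distance from the hub now gives $|g_l|\le C\sqrt{(\log d)/N}$ for $l<L$. Consequently
$$\sup_{\mathcal D}|1-f|\le\sum_l|g_l|\le Cd^{-1/2}\log^4d .$$
Lemma 4.1.1 yields $\Xi\ge\|f\|^2\ge\mathfrak c\log d-O(\log\log d)$. ∎

### A.5 A concentration inequality

**Lemma A.5.1.** *Under Assumptions 1–3, for all nodes $k,l$, all $T\ge1$ and all $x>0$,*
$$\mathrm P\Big(\Big|\frac1T\int_0^TY^{(k)}_tY^{(l)}_t\,dt-\tau K_{kl}\Big|>x\Big)\le C\exp\big(-c(Tx^2)^{1/5}\big).$$
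*Moreover, $\|Y_0^{(k)}\|_{L^\gamma}\le C\gamma$ for $\gamma\ge2$.*

*Proof.* We use the coupling method of Wu (2005). Let $\phi$ be deterministic, bounded by $1$ and supported in a unit interval. The cumulant generating function of $L_1^{(k)}$ is at most $\log2$ on $[-\lambda_0,\lambda_0]$. Hence $\mathrm E\exp(\pm\lambda_0\int\phi\,dL^{(k)})\le2$, and so $\|\int\phi\,dL^{(k)}\|_{L^\gamma}\le C\gamma$.

Write $|\cdot|$ for entrywise absolute values. For $u\in(n-1,n]$ with $u\le t$,
$$|e^{-(t-u)Q}|\le e^{-m(t-n)}e^{(t-n+1)|Q-mI|}$$
entrywise, and the row sums on the right are at most $e^re^{-\alpha(t-n)}$. By Minkowski's inequality, the noise on $(n-1,n]$ contributes to $Y_t^{(k)}$ a term of $L^\gamma$ norm at most $C\gamma e^{-\alpha(t-n)}\mathbf 1_{\{t>n-1\}}$. Summing over $n\in\mathbb Z$ proves the moment bound.

Put $X=\int_0^TY_t^{(k)}Y_t^{(l)}dt$, and let $\mathcal F_n$ be generated by the noise increments up to time $n$. Then $X-\mathrm EX=\sum_n\Delta_n$ with $\Delta_n=\mathrm E(X\mid\mathcal F_n)-\mathrm E(X\mid\mathcal F_{n-1})$. If $X'$ is obtained by resampling the increments on $(n-1,n]$, then $\Delta_n=\mathrm E(X-X'\mid\mathcal F_n)$. Hölder's inequality gives
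$$\|\Delta_n\|_{L^\gamma}\le C\gamma^2w_n,\qquad w_n=\int_0^Te^{-\alpha(t-n)}\mathbf 1_{\{t>n-1\}}dt .$$
Here $w_n\le C$ and $\sum_nw_n\le CT$.

Martingale differences satisfy $\|\sum\Delta_n\|_{L^\gamma}^2\le(\gamma-1)\sum\|\Delta_n\|_{L^\gamma}^2$ for $\gamma\ge2$ (Rio, 2009, Theorem 2.1). Therefore $\|X-\mathrm EX\|_{L^\gamma}\le C\gamma^{5/2}\sqrt T$. Apply Markov's inequality with $\gamma=c(Tx^2)^{1/5}$. If this value is below $2$, the claim is trivial. ∎

### A.6 Proof of Theorem 5.3.1: upper bound

All statements hold far enough along the sequence, uniformly in $Q\in\mathcal Q(S,s)$. Note that $h\to\infty$ and $h\le(s\log p)^2\le T^{1/4}$.

**Step 1: an approximate inverse.** We claim that there are $V=(\mathfrak c_{\rm dir}+o(1))\ell$ and vectors $x_k\in\mathbb R^S$, $k\in S$, such that

$$\|K_Sx_k-e_k\|_\infty\le2\varepsilon,\qquad x_k^\top K_Sx_k\le V,\qquad\|x_k\|_1\le V/\varepsilon\le\Lambda.\tag{11}$$

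If $h=p$, take $x_k=K_S^{-1}e_k$ and let $V$ be the bound in part 1 of Theorem 4.2.1. Then $\|x_k\|_1\le\sqrt p\,V\le V/\varepsilon$.

If $h=s^2\log p$, take $V=V(\varepsilon)$ and let $x=x_k$ minimise
$$\tfrac12x^\top K_Sx-e_k^\top x+2\varepsilon\|x\|_1.$$
The optimality conditions give $\|K_Sx-e_k\|_\infty\le2\varepsilon$ and $x^\top K_Sx+2\varepsilon\|x\|_1=e_k^\top x$. Bounding $e_k^\top x$ by (4) yields
$$x^\top K_Sx+\varepsilon\|x\|_1\le\big(V\,x^\top K_Sx\big)^{1/2},$$
which implies (11).

**Step 2: the empirical matrices.** Let $\mathcal G$ be the event that all entries of $\widehat K_1-\tau K_S$ and $\widehat K_2-\tau K_S$ have modulus at most $\Lambda^{-2}$. We have
$$\ell\Lambda^4\log^5p=\ell^{13}s^4\log^7p\le(s\log p)^{15/2}\le T^{15/16}.$$
Hence $T_2\Lambda^{-4}\ge T_1\Lambda^{-4}\ge T^{1/16}\log^5p$. By Lemma A.5.1,
$$\mathrm P(\mathcal G^c)\le Cp^2\exp(-cT^{1/80}\log p)=o(1/T).$$

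On $\mathcal G$, the vector $x_k/\tau$ is feasible for (5), because $\Lambda^{-1}\le\varepsilon$. Its objective value is at most $V/\tau+1$. The entries of $\widehat K_1$ and $\widehat K_2$ differ by at most $2\Lambda^{-2}$, so on $\mathcal G$

$$\|\widehat K_2\widehat x_k-e_k\|_\infty\le5\varepsilon,\qquad\widehat x_k^\top\widehat K_2\widehat x_k\le V/\tau+3.\tag{12}$$

**Step 3: the iteration.** Let $\psi\in\mathbb R^S$ be row $i$ of $Q$, and put $\xi=-T_2^{-1}\int_{T_1}^TM\mathbb Y_{t,S}\,dW_t^{(i)}$. Then $Mb=M\widehat K_2\psi+\xi$, so
$$z_{n+1}-\psi=\xi+(I-M\widehat K_2)\big(H_s(z_n)-\psi\big).$$

We have $\|H_s(z)-\psi\|_1\le3s\|z-\psi\|_\infty$ for every $z$. Indeed, each of the $s$ retained coordinates has error at most $\|z-\psi\|_\infty$. If a coordinate $k$ in the support of $\psi$ is dropped, then some coordinate outside that support is retained. This forces $|z^{(k)}|\le\|z-\psi\|_\infty$ and $|\psi_k|\le2\|z-\psi\|_\infty$.

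By (12), on $\mathcal G$,
$$\|z_{n+1}-\psi-\xi\|_\infty\le15s\varepsilon\|z_n-\psi\|_\infty .$$
Since $15s\varepsilon\le1/2$ and $\|\psi\|_\infty\le\beta$, induction gives $\|z_n-\psi\|_\infty\le2\|\xi\|_\infty+2^{-n}\beta$. Thus, on $\mathcal G$,

$$|\widetilde Q_{ij}-Q_{ij}|\le|\xi_j|+30s\varepsilon\|\xi\|_\infty+\beta/T.\tag{13}$$

**Step 4: the risk.** The matrix $M$ is determined at time $T_1$, so each $\xi_k$ is the terminal value of a continuous martingale. By (12), its quadratic variation on $\mathcal G$ is at most $v:=(V/\tau+3)/T_2$. Stop the martingale when its quadratic variation reaches $v$, and call the terminal value $\widetilde\xi_k$.

Then $\widetilde\xi=\xi$ on $\mathcal G$, $\mathrm E\widetilde\xi_k^2\le v$, and $\mathrm Ee^{\lambda\widetilde\xi_k}\le e^{\lambda^2v/2}$ for all real $\lambda$. The last bound implies $\mathrm E\|\widetilde\xi\|_\infty^2\le Cv\log p$. Since $s\varepsilon\sqrt{\log p}=1/\ell$, (13) gives
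$$\mathrm E(\widetilde Q_{ij}-Q_{ij})^2\le\big(\sqrt v\,(1+C/\ell)+\beta/T\big)^2+4\beta^2\,\mathrm P(\mathcal G^c)=(1+o(1))\frac{\mathfrak c_{\rm dir}\,\ell}{\tau T}.\qquad∎$$

### A.7 Proof of Theorem 5.3.1: lower bound

We build many nodes that each carry a faint but accurate prediction of node $j$. Node $i$ listens to $j$ and to a random few of them, with weights that nearly cancel the effect of $j$. Hiding a sparse perturbation by a second-moment calculation is a standard device; see Cai and Guo (2017) for regression.

Fix $\eta\in(0,1)$ and $R\ge1$. Let $\Phi$ and $q$ belong to the disc, and put
$$n=\Big\lfloor\frac{(1-\eta)\ell}{2\log(1/q)}\Big\rfloor,\qquad\sigma^2=\frac{2an}{\tau T}.$$
Then $q^{-2n}\le h^{1-\eta}$ and $\sigma^2\sim(1-\eta)\mathfrak c_{\rm dir}\ell/(\tau T)$.

**Step 1: a filter.** In the variable $\chi=r/(z+m)$ we have $\Phi=(1-\chi/q)/(1-q\chi)$. Hence

$$(z+m)\,\frac{1-\Phi(z)^n}{2an}=\frac r{2an\chi}\Big[1-\Big(\frac{1-\chi/q}{1-q\chi}\Big)^n\Big]=\sum_{l\ge0}c_l\chi^l\qquad(|\chi|<1/q).\tag{14}$$

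The coefficients are real, and $c_0=1$ because $1/q-q=2a/r$. Cauchy's estimate on $|\chi|=1$, where $|\Phi|=1/q$, gives $|c_l|\le Cq^{-n}/n$. On $|\chi|=q^{-1/2}$ it gives $|c_l|\le C^nq^{l/2}$. We can therefore choose an integer $1\le L\le Cn$ with $\sum_{l>L}|c_l|\le1/n$. Put
$$B_l=1+\sum_{l'=l}^L|c_{l'}|\quad(1\le l\le L+1),\qquad B=B_1\le Cq^{-n}.$$

**Step 2: the graph.** Node $j$ listens to no node and has $Q_{jj}=m$. Inside $S\setminus\{i,j\}$ choose $N=\lfloor(p-2)/L\rfloor$ disjoint chains of $L$ nodes. Since $L\le C\log p$, we have $N=p^{1-o(1)}$. The values $X^{\nu,1},\dots,X^{\nu,L}$ of chain $\nu$ follow
$$dX^{\nu,l}=\Big(-mX^{\nu,l}+r\frac{c_l}{B_l}Y^{(j)}+r\frac{B_{l+1}}{B_l}X^{\nu,l+1}\Big)dt+dL^{(\nu,l)},\qquad X^{\nu,L+1}:=0 .$$
Each of these rows has at most three non-zero entries, and its absolute off-diagonal sum is at most $r$. All remaining nodes other than $i$ are isolated, with diagonal entry $m$. No node listens to $i$.

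By backward induction on $l$, the transfer function from $Y^{(j)}$ to $BX^{\nu,1}$ is $\sum_{l=1}^Lc_l\chi^l$. Therefore
$$Y^{(j)}+BX^{\nu,1}=Z+B\zeta^\nu .$$
Here $Z$ is the noise $L^{(j)}$ passed through the filter $(z+m)^{-1}\sum_{l=0}^Lc_l\chi^l$, and $\zeta^\nu$ is the value of $X^{\nu,1}$ when the input from $j$ is removed.

The $\zeta^\nu$ are coordinates of an OU process with dynamics matrix in $\mathcal Q_d$. They are uncorrelated by Assumption 1, and have a common variance $v_\zeta\le\tau/(2\alpha)$. We have $\|1-\Phi^n\|^2=2an$, and $|\chi|\le1$ on the imaginary axis. So (14) gives

$$\operatorname{Var}Z_0\le\tau\Big(\frac1{\sqrt{2an}}+\frac1{n\sqrt{2m}}\Big)^2=(1+o(1))\frac\tau{2an}.\tag{15}$$

Put $\Theta=h^{1-\eta/2}$ and $k=\min(s-2,\lceil\sqrt\Theta\rceil)$, so that $1\le k\le N$ eventually. For $|\delta|\le R\sigma$ and a set $J$ of $k$ chains, define row $i$ by
$$dY^{(i)}=\big(-mY^{(i)}-\delta U^J\big)dt+dL^{(i)},\qquad U^J=Y^{(j)}+\frac Bk\sum_{\nu\in J}X^{\nu,1}=Z+\frac Bk\sum_{\nu\in J}\zeta^\nu .$$
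Then $Q_{ij}=\delta$, and row $i$ has at most $k+2\le s$ non-zero entries. Also

$$T\delta^2B^2\le CR^2\ell\,h^{1-\eta}=o(\Theta).\tag{16}$$

Since $\Theta\le T$, we have $|\delta|(1+B)\to0$. All these matrices therefore belong to $\mathcal Q(S,s)$ eventually, and they differ only in row $i$.

**Step 3: a Gaussian shift.** Give the statistician the $\sigma$-field $\mathcal X$ generated by the entire paths of $\mathbb J$ and of all Brownian coordinates except $W^{(i)}$. This can only reduce the risk. Its law does not depend on $(\delta,J)$, and it determines every node except $i$.

Given $\mathcal X$, observing node $i$ is equivalent to observing
$$\sqrt{2m}\Big(Y_0^{(i)}-\int_{-\infty}^0e^{mt}d\mathbb J^{(i)}_t\Big)\qquad\text{and}\qquad\Big(Y^{c,(i)}_t+m\int_0^tY^{(i)}_udu\Big)_{t\le T}.$$
This is a standard Gaussian shift experiment on $\mathbb R\oplus L^2[0,T]$ with shift $-\delta\,\iota U^J$, where
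$$\iota U=\Big(\sqrt{2m}\int_{-\infty}^0e^{mt}U_t\,dt,\ U|_{[0,T]}\Big).$$
Let $\overline{\mathrm P}_\delta$ be the joint law of $\mathcal X$ and this observation when $J$ is uniformly distributed. Let $\mathrm P_\delta$ be the law obtained by replacing $U^J$ with $Z$.

**Step 4: the chains in $J$ cannot be detected.** Let $\mathcal G'\in\mathcal X$ be the event that
$$\big|\langle\iota\zeta^\nu,\iota\zeta^{\nu'}\rangle-Tv_\zeta\mathbf 1_{\{\nu=\nu'\}}\big|\le2T/h\quad\text{for all }\nu,\nu' .$$
Its probability tends to one. For the $L^2[0,T]$ components, use Lemma A.5.1 with $x=1/h$ and a union bound, noting that $T/h^2\ge\log^6p$. The scalar components have $L^\gamma$ norms at most $C\gamma$. Taking $\gamma=\log p$ shows that they are all at most $\log^2p$ in modulus with probability tending to one, and $\log^4p\le T/h$.

Put $g_J=(\delta B/k)\sum_{\nu\in J}\iota\zeta^\nu$ and $\mu=\Theta/k^2$. On $\mathcal G'$, by (16),
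$$\langle g_J,g_{J'}\rangle\le T\delta^2B^2\Big(\frac{v_\zeta|J\cap J'|}{k^2}+\frac2h\Big)\le\mu|J\cap J'|+o(1).$$
Let $J,J'$ be independent and uniform. For convex functions, expectations under sampling without replacement are at most those under sampling with replacement (Hoeffding, 1963, Theorem 4). On $\mathcal G'$, the conditional $\chi^2$-divergence of $\overline{\mathrm P}_\delta$ from $\mathrm P_\delta$ is therefore
$$\mathrm E_{J,J'}e^{\langle g_J,g_{J'}\rangle}-1\le e^{o(1)}\Big(1+\frac kN(e^\mu-1)\Big)^k-1\le\exp\Big(o(1)+\frac{k^2e^\mu}N\Big)-1 .$$

If $k=\lceil\sqrt\Theta\rceil$, then $\mu\le1$. Otherwise $k=s-2\ge s/3$ and $\mu\le9h^{-\eta/2}\log p$. In both cases $e^\mu=p^{o(1)}$ and $k^2\le4p^{1-\eta/2}$, so $k^2e^\mu/N\to0$. We conclude that

$$\sup_{|\delta|\le R\sigma}\|\overline{\mathrm P}_\delta-\mathrm P_\delta\|_{\rm TV}\to0.\tag{17}$$

**Step 5: the Bayes risk.** Give $\delta$ the density $(R\sigma)^{-1}\cos^2(\pi\delta/(2R\sigma))$ on $[-R\sigma,R\sigma]$. Its Fisher information is $\pi^2/(R\sigma)^2$. Given $\mathcal X$, the family $(\mathrm P_\delta)$ is a normal location model with information $\|\iota Z\|^2$. By (15),
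$$\mathrm E\|\iota Z\|^2\le(T+2/m)\operatorname{Var}Z_0\le(1+o(1))\,\sigma^{-2}.$$

The van Trees inequality bounds the Bayes risk below by the reciprocal of the sum of the model and prior informations (Gill and Levit, 1995). Apply it conditionally on $\mathcal X$ and then use Jensen's inequality. Under $(\mathrm P_\delta)$, every estimator has Bayes risk at least
$$\frac{\sigma^2}{1+\pi^2/R^2+o(1)}.$$

We may restrict attention to estimators with values in $[-R\sigma,R\sigma]$, whose loss is at most $4R^2\sigma^2$. By (17), passing to $(\overline{\mathrm P}_\delta)$ changes their Bayes risk by $o(\sigma^2)$. The minimax risk dominates the Bayes risk for this prior on $(\delta,J)$, so
$$\liminf\frac{\tau T\,\mathcal R}{\mathfrak c_{\rm dir}\,\ell}\ge\frac{1-\eta}{1+\pi^2/R^2}.$$
Letting $R\to\infty$ and $\eta\to0$ completes the proof. ∎
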